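# The noise dimension of the full replica symmetry breaking order parameter of the Ising spin glass on random regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Concetti's full replica symmetry breaking functional for the $\pm J$ Ising spin glass on a random $k$-regular graph, each cavity magnetization is a functional of one Brownian motion. We ask how many Brownian motions a self-consistent magnetization needs. We define the noise dimension of a bounded random variable and prove that it is additive under independent sums, which is false for Gaussian variables. For $k\ge3$ and positive temperature, it follows that a solution of the cavity equation driven by Brownian noise has dimension zero or infinity at Lebesgue-almost every point of increase of the Parisi order parameter. With finitely many Brownian motions, every solution and every minimizer therefore has a pure-jump overlap function. If the Parisi order parameter starts continuously from zero and increases strictly until it reaches one, the infimum over functionals of finitely many Brownian motions is attained if and only if $(k-1)\tanh^2\beta\le1$.

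## 1 Introduction

Parisi's solution of the Sherrington–Kirkpatrick (SK) model describes infinitely many levels of replica symmetry breaking (RSB) by a one-dimensional object. Along the tree of states, the cavity field is a diffusion driven by a single Brownian motion, and the free energy comes from an equation in one space variable [1, 2]. No exact description of this size is known on sparse graphs.

For these graphs, the cavity method of Mézard and Parisi [3] gives discrete-RSB functionals, which bound the free energy [4, 5, 6]. For Poisson degrees their infimum has recently been proved exact [7, 8]. These theorems determine the value of a variational problem, but not the form of an optimizer with continuous RSB. Parisi [9] proposed a Markovian approximation to such an optimizer. Concetti [10, 11] dropped the Markov property and let the cavity magnetization be an arbitrary functional of one Brownian motion. In [11] he solved the resulting auxiliary variational problems by a backward stochastic differential equation (BSDE). The physical variational problem, the minimization over the magnetization, is not solved there.

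In this paper we ask whether one Brownian motion is enough. On a $k$-regular graph, a cavity step merges $k-1$ magnetizations, driven by independent noises, into one. In the SK model the merged fields are Gaussian, and their noises collapse into their sum. We prove that for bounded variables no collapse ever occurs: the number of directions of noise used by an independent sum is the sum of the numbers used by its terms.

For $k\geq 3$ and positive temperature, this has three consequences.

- A Brownian-driven solution of the cavity equation uses either no direction of noise or infinitely many, at Lebesgue-almost every point of increase of the Parisi order parameter.
- With finitely many Brownian motions, every minimizer of the functional has a pure-jump overlap function.
- Suppose that the Parisi order parameter starts continuously from zero and has no plateau below one. Then a minimizer driven by finitely many Brownian motions exists exactly when $(k-1)\tanh^2\beta\le1$.

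The value of the infimum does not depend on the number of Brownian motions, so the formula for the free energy proposed in [10] is not affected.

Our notion of dimension combines the multiplicity of Davis and Varaiya [12] with the adapted distributions of Hoover and Keisler [13]. The use of entire functions to study independent sums goes back to Cramér [14]. That minimizers satisfy the cavity equation is a basic principle of [3]. We prove it in the form we need, using the positivity behind the bounds of [4, 5].

Section 2 recalls the functional, and Section 3 states the results. Section 4 collects properties of the RSB expectation. Section 5 proves additivity and applies it to the cavity equation. Section 6 treats the physical variational problem.

## 2 The full-RSB functional

In this section we recall the functional of [11], allowing any number of Brownian motions. We fix $k\ge3$ and $0<\beta<\infty$, and put $Y=\tanh\beta$. The couplings are independent uniform signs and there is no external field.

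**Definition 2.1.** A *basis* of dimension $n\in\{1,2,\dots,\infty\}$ is a filtered probability space $(\Omega,(\mathcal F_q)_{q\in[0,1]},\mathbb P)$ with the usual conditions and separable $L^2(\mathcal F_1)$, together with an $n$-dimensional $(\mathcal F_q)$-Brownian motion $W$, such that every $X\in L^2(\mathcal F_1)$ has a representation
$$X=\mathbb E_0X+\int_0^1Z^X_q\cdot dW_q .$$
Here $\mathbb E_q=\mathbb E[\,\cdot\,|\mathcal F_q]$, and $\mathbb R^\infty$ means $\ell^2$. It is the *Wiener basis* if the filtration is generated by $W$ and an independent Gaussian starting point. A *claim* is a bounded $\mathcal F_1$-measurable real variable.

The magnetizations of [11] live on the Wiener basis with $n=1$. For statements about processes, "a.e." refers to $dq\otimes\mathbb P$.

A product of two bases is a basis, by Itô's formula for products $X_1X_2$. We may also adjoin an independent variable to $\mathcal F_0$. Finally, let $\widetilde{\mathbb P}$ have a density $D$ bounded above and away from zero, and put $D_q=\mathbb E_qD$. Then $\widetilde{\mathbb P}$ and $\widetilde W=W-\int Z^D_q/D_q\,dq$ form a basis. Indeed, Itô's formula for $\widetilde{\mathbb E}_qX=\mathbb E_q[DX]/D_q$ gives the integrand
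$$\widetilde Z^X_q=\big(Z^{DX}_q-\widetilde{\mathbb E}_q[X]\,Z^D_q\big)/D_q. \tag{2.1}$$

A *Parisi order parameter* (POP) is the distribution function $x(q)=\zeta([0,q])$ of a probability measure $\zeta$ on $[0,1]$. We put
$$S=\operatorname{supp}\zeta,\qquad \bar q=\max S,\qquad x^{-1}(u)=\inf\{q:x(q)\ge u\},\qquad x_j=\lfloor jx\rfloor/j .$$
Thus $S$ is the set of points of increase of $x$. Each $x_j$ is a step POP, has its jumps in $S$, and first reaches $1$ at $\bar q$.

For a claim $\Psi$, the BSDE
$$\phi_q=\Psi-\int_q^1r_s\cdot dW_s+\frac12\int_q^1x(s)\|r_s\|^2ds \tag{2.2}$$
has a unique solution with $\phi$ bounded (Proposition 4.1). The *RSB expectation* is $\Sigma(\Psi,x)=\mathbb E\phi_0$. By [11], it is the value of the auxiliary variational problem. The *tilt* $\mathbb P^\Psi$ is the measure whose density is the Doléans-Dade exponential of $\int xr\cdot dW$.

A *cavity magnetization* is an $\mathcal F_{\bar q}$-measurable variable $m$ with values in $[-1,1]$. We write $\hat m=Jm$, where $J$ is an independent uniform sign adjoined to $\mathcal F_0$. For independent copies $\hat m_i$ on the product basis, let
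$$\Psi_l=\log\sum_{\sigma=\pm1}\prod_{i=1}^l(1+Y\sigma\hat m_i),\qquad \Psi^{(v)}=\Psi_k,\qquad \Psi^{(e)}=\log(1+Y\hat m_1\hat m_2).$$
Up to normalization, the functional of [11] is
$$\mathcal P(x,m)=\Sigma(\Psi^{(v)},x)-\frac k2\,\Sigma(\Psi^{(e)},x).$$
Measurability at time $\bar q$ is no restriction. We have $x=1$ on $[\bar q,1]$, and $e^{\Psi^{(v)}}$ and $e^{\Psi^{(e)}}$ are affine in each $m_i$. Hence replacing an $\mathcal F_1$-measurable $m$ by $\mathbb E_{\bar q}m$ does not change $\mathcal P$.

The *cavity map* sends $m$ to
$$Tm=\tanh h,\qquad h=\sum_{i=1}^{k-1}U_i,\qquad U_i=\operatorname{artanh}(Y\hat m_i),$$
regarded as a magnetization on the product of $k-1$ bases *tilted by* $\Psi_{k-1}$. We will use the identities
$$\Psi_{k-1}=\log2\cosh h-\sum_{i=1}^{k-1}\log\cosh U_i,\qquad \Psi_k=\Psi_{k-1}+\log(1+Y\hat m_k\,Tm). \tag{2.3}$$

## 3 Formulation of the problem

In this section we define the cavity equation and the noise dimension, and state the results. The POP is fixed.

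A *word* is a formal expression built from one letter by products and by brackets $[\,\cdot\,]_s$, with $s\in[0,1]$. For a claim $U$, the claim $w(U)$ is obtained by reading the letter as $U$ and the bracket as $\mathbb E_s$. An example is $U\,\mathbb E_s[U^2\,\mathbb E_tU]$. Martingales on a basis are continuous, so $w(U)$ is $L^2$-continuous in the times of the brackets.

Fix a countable dense set $S_0\subset S$ that contains $\min S$, $\bar q$, the endpoints of the gaps of $S$, and the jumps of all the $x_j$. Let $\mathcal W$ be the countable set of words with times in $S_0$, and let $\mathbf w(U)=(w(U))_{w\in\mathcal W}$. Since $\mathcal W$ is closed under products, the numbers $\mathbb Ew(U)$ determine the law of this array.

**Definition 3.1.** A magnetization $m$ *solves the cavity equation* if $\mathbf w(Tm)$ and $\mathbf w(\hat m)$, each computed on its own basis, have the same law.

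For a step POP, this is the usual discrete-RSB equation for nested distributions.

Let $\mathcal G(U)$ be the completed $\sigma$-algebra generated by $\mathbf w(U)$. The constants and the entries of $\mathbf w(U)$ span an algebra that is dense in $L^2(\mathcal G(U))$. Hence $\mathcal G(U)$ is the smallest complete $\sigma$-algebra that makes $U$ measurable and whose $L^2$ space is invariant under all $\mathbb E_s$, $s\in S$. In particular, $\mathcal G(f(U))=\mathcal G(U)$ if $f$ is continuous and injective.

**Definition 3.2.** The *noise space* $\mathcal N_q(U)\subset\mathbb R^n$ is the closed linear span of the vectors $Z_q^{w(U)}$, $w\in\mathcal W$. The *noise dimension* is $d_q(U)=\dim\mathcal N_q(U)$.

By the Itô isometry, $Z^X_q\in\mathcal N_q(U)$ a.e. for every $X\in L^2(\mathcal G(U))$. So, up to null sets, the noise space depends only on $\mathcal G(U)$. Also $d_q(\hat m)=d_q(m)$, because $w(\hat m)=J^\ell w(m)$ for a word with $\ell$ letters.

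**Theorem 3.1.** *Let $U_1,U_2$ be claims on two bases. On the product basis, a.e.,*
$$\mathcal N_q(U_1+U_2)=\mathcal N_q(U_1)\oplus\mathcal N_q(U_2).$$
*In particular, $d_q(U_1+U_2)=d_q(U_1)+d_q(U_2)$.*

Boundedness cannot be dropped. The definitions make sense for $U_i=W^i_1$, and then $U_1$, $U_2$ and $U_1+U_2$ all have dimension one. This is the situation in the SK model.

**Theorem 3.2.** *Let $m$ solve the cavity equation on any basis. For Lebesgue-almost every $q\in S$, either $d_q(m)=0$ a.s. or $d_q(m)=\infty$ a.s.*

Two replicas that separate at time $q$ have cavity overlap $\rho(q)=\mathbb E[(\mathbb E_qm)^2]$. The overlap distribution is the image of $\zeta$ under $\rho$, and the *overlap function* is $\rho\circ x^{-1}$.

**Theorem 3.3.** *(i) The infimum of $\mathcal P(x,\cdot)$ on the Wiener basis of any dimension equals its infimum over all bases. A magnetization that attains it solves the cavity equation.*

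*(ii) Let $m$ solve the cavity equation on a basis of finite dimension. Then the support of its overlap distribution has Lebesgue measure zero, so its overlap function is a pure jump function. If $S=[0,\bar q]$, then $m$ is $\mathcal F_0$-measurable, that is, replica symmetric.*

**Theorem 3.4.** *Suppose that $x(0)=0$ and $S=[0,\bar q]$, and let $n<\infty$. Then $\mathcal P(x,\cdot)$ attains its infimum on the $n$-dimensional Wiener basis if and only if $(k-1)Y^2\le1$.*

## 4 Properties of the RSB expectation

The first subsection solves (2.2) on a general basis. The second relates the noise dimension to tilts and to the law of the array $\mathbf w$.

### 4.1 The backward equation

On a finite-dimensional Wiener basis, the next proposition is essentially contained in [11]; see also [15]. We need it on tilted and infinite-dimensional bases, so we include a proof.

**Proposition 4.1.** *If $|\Psi|\le c$, then (2.2) has a unique solution with $\phi$ bounded. It satisfies $|\phi|\le c$ and*
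$$\frac{d\mathbb P^\Psi}{d\mathbb P}=\exp\Big(\Psi-\int\phi_s\,\zeta(ds)\Big)\in[e^{-2c},e^{2c}], \tag{4.1}$$
*and $\mathbb P^\Psi=\mathbb P$ on $\mathcal F_0$. If $\phi'$ is the solution for $(\Psi',x')$, with $|\Psi'|\le c$, then*
$$|\phi_q-\phi'_q|\le e^{4c}\,\mathbb E_q|\Psi-\Psi'|+e^{8c}\|x-x'\|_\infty . \tag{4.2}$$

*Proof.* Consider a solution with $|\phi|\le b$. From $de^{2\phi}=e^{2\phi}\big(2r\cdot dW+(2-x)\|r\|^2dq\big)$ and localization, we get $\mathbb E_q\int_q^1\|r\|^2\le e^{4b}$. The logarithm of the Doléans-Dade exponential at time $t$ is
$$\int_0^tx\,d\phi=x(t)\phi_t-\int_{[0,t]}\phi_s\,\zeta(ds)\in[-2b,2b].$$
So the exponential is a bounded martingale starting from $1$.

Take a second solution bounded by $b$, and let $\mathbb E'$ refer to its tilt. Girsanov's theorem gives
$$\phi'_q-\phi_q=\mathbb E'_q\Big[\Psi'-\Psi+\frac12\int_q^1\big((x'-x)\|r\|^2-x'\|r-r'\|^2\big)ds\Big]\le\mathbb E'_q[\Psi'-\Psi]+e^{8b}\|x-x'\|_\infty .$$
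The roles of the two solutions can be exchanged. This gives uniqueness and, by comparison with constant claims, $|\phi|\le c$. We may then take $b=c$, and (4.1) and (4.2) follow.

For a step POP, the solution is built backwards. On an interval $[s,t)$ where $x=y$, put
$$\phi_q=y^{-1}\log\mathbb E_q e^{y\phi_t}, \tag{4.3}$$
read as $\mathbb E_q\phi_t$ if $y=0$. The representation property supplies $r$. For general $x$, let $(\phi^j,r^j)$ be the solution for $x_j$. The $\phi^j$ converge uniformly by (4.2). Itô's formula for $(\phi^j-\phi^l)^2$ gives
$$\mathbb E\int_0^1\|r^j-r^l\|^2dq\le2e^{4c}\|\phi^j-\phi^l\|_\infty,$$
so we can pass to the limit in (2.2). ∎

Uniqueness has three consequences.

- For a sum of claims on different factors of a product, the solutions add and the tilt is the product of the tilts.
- Two claims that agree on an event of $\mathcal F_0$ have solutions that agree on that event.
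- On the basis tilted by $\Psi$, the solution for a claim $\Phi$ is $\phi(\Psi+\Phi)-\phi(\Psi)$, as one sees by subtracting the two equations.

The last fact and (4.1) give
$$(\mathbb P^\Psi)^\Phi=\mathbb P^{\Psi+\Phi},\qquad \Sigma(\Psi+\Phi,x)=\Sigma(\Psi,x)+\Sigma^\Psi(\Phi,x), \tag{4.4}$$
where $\Sigma^\Psi$ is computed under $\mathbb P^\Psi$.

### 4.2 Invariance properties

**Lemma 4.2.** *If $\Psi$ is a continuous function of a claim $U$, then $\mathcal N_q(U)$ is a.e. the same under $\mathbb P$ and under $\mathbb P^\Psi$.*

*Proof.* Let $s\in S$. By (4.3), the solution for $x_j$ at time $s$ is $\mathcal G(U)$-measurable. By (4.2), so is $\phi_s$. By (4.1), so is the density $D$ of $\mathbb P^\Psi$. Bayes' formula now shows that each $w(U)$, $w\in\mathcal W$, computed under $\mathbb P^\Psi$ is $\mathcal G(U)$-measurable. By (2.1), its integrand lies in the original noise space. For the opposite inclusion, tilt $\mathbb P^\Psi$ by $-\Psi$ and use (4.4). ∎

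**Lemma 4.3.** *Let $U,U'$ be claims on two bases, with values in $[-1,1]$, such that $\mathbf w(U)$ and $\mathbf w(U')$ have the same law.*

*(i) There is a Borel function $\delta$ such that $d_q(U)=\delta(q,\mathbf w(U))$ and $d_q(U')=\delta(q,\mathbf w(U'))$ a.e. on $\{q\in S\}$.*

*(ii) The pair of these two arrays is exchangeable under the tilt of the product measure by $\Psi=\log(1+YUU')$.*

*Proof.* (i) Let $v,w\in\mathcal W$. The values of the martingales $\mathbb E_qv(U)$ and $\mathbb E_qw(U)$ at times in $S_0$ are entries of $\mathbf w(U)$. Take finite sets $\pi_j\uparrow S_0$ and fix $t\in S_0$. Sum the products of the increments of these two martingales over those open intervals between consecutive points of $\pi_j\cap[0,t]$ that meet $S$.

Every gap of $S$ is eventually an interval of $\pi_j$, and is then omitted. So the mesh of the retained intervals tends to zero, and their union converges to $S\cap[0,t]$ up to a null set. The sums therefore converge in probability to
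$$\int_{S\cap[0,t]}Z^{v(U)}_q\cdot Z^{w(U)}_q\,dq .$$
The convergence is almost sure along a subsequence that depends only on the law of the array. These integrals for $t\in S_0$ determine them for all $t$. Differentiating in $t$, we obtain the Gram matrix of the vectors $Z_q^{w(U)}$ as a Borel function of $(q,\mathbf w(U))$, a.e. on $\{q\in S\}$. The same function works for $U'$. Let $\delta$ be the rank of this matrix.

(ii) On the product basis, $\mathbb E_s[v(U)w(U')]=[v]_s(U)\,[w]_s(U')$. Replace $x$ by $x_j$, and approximate the logarithms and exponentials in $\Psi$ and (4.3) by polynomials, on compact intervals that depend only on $Y$. For each $s\in S_0$ and $\varepsilon>0$, this gives a polynomial $p$ in finitely many entries with
$$|\phi_s-p(\mathbf w(U),\mathbf w(U'))|\le\varepsilon .$$
The polynomial does not depend on the claims or on their bases. Since $\Psi$ is symmetric, the same bound holds with its two arguments exchanged. Hence, under the product measure, the law of $\big(\mathbf w(U),\mathbf w(U'),\Psi,(\phi_s)_{s\in S_0}\big)$ is invariant under exchange of the first two entries. By (4.1) and the continuity of $\phi$, the density of the tilt is a function of the last two. ∎

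## 5 Additivity of the noise dimension

In this section we prove Theorems 3.1 and 3.2. Laplace transforms turn an independent sum into a product. A direction of noise that is lost in the sum will then produce an entire function, and we show that this function vanishes.

### 5.1 Conditional Laplace transforms

Let $U$ be a claim and let $w\in\mathcal W$ have $\ell$ letters. Choose $c>\ell\|U\|_\infty$. The random entire function
$$F(z)=w(e^{zU})$$
is the Laplace transform of a random probability measure on $[-c,c]$, because products correspond to convolutions and brackets to conditional averages.

Let $\mathcal H$ be the real Hilbert space of functions $f(z)=\sum_pf_pz^p/p!$ with real $f_p$ and
$$\|f\|^2=\sum_p(2c)^{-2p}f_p^2<\infty .$$
Its elements satisfy $|f(z)|\le\|f\|e^{2c|z|}$. The Laplace transforms of probability measures on $[-c,c]$ form a compact convex subset of $\mathcal H$. Thus $F_q=\mathbb E_qF$ is a continuous martingale in that subset.

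Representing each coefficient of $F$, we obtain
$$dF_q(z)=Z_q(z)\cdot dW_q .$$
Here $a\mapsto a\cdot Z_q$ is a Hilbert–Schmidt map from $\mathbb R^n$ to $\mathcal H$, whose norm is square integrable in $(q,\omega)$. In particular, $a\cdot Z_q$ is entire and of exponential type. It vanishes at $z=0$, since $F(0)=1$.

In the next two lemmas, the exceptional set does not depend on $a$.

**Lemma 5.1.** *The following holds a.e. If $a\in\mathbb R^n$ and $g=a\cdot Z_q/F_q$ is entire, then $g=0$.*

*Proof.* For real $\lambda$, the martingale $F_q(\lambda)$ takes values in $[e^{-c|\lambda|},e^{c|\lambda|}]$. Itô's formula for its logarithm gives
$$\mathbb E\int_0^1\frac{\|Z_q(\lambda)\|^2}{F_q(\lambda)^2}\,dq=2\,\mathbb E\log\frac{F_0(\lambda)}{F_1(\lambda)}\le4c|\lambda| . \tag{5.1}$$
Since $|F(i\lambda)|\le1$, we also have $\mathbb E\int_0^1\|Z_q(i\lambda)\|^2dq\le1$. By Fubini's theorem, a.e.,
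$$\int_{\mathbb R}\frac{\|Z_q(\lambda)\|^2}{F_q(\lambda)^2}\,\frac{d\lambda}{(1+|\lambda|)^3}<\infty,\qquad \int_{\mathbb R}\frac{\|Z_q(i\lambda)\|^2}{1+\lambda^2}\,d\lambda<\infty . \tag{5.2}$$

Fix such a point $(q,\omega)$. The function $e^{-cz}F_q(z)$ is bounded, holomorphic and not identically zero in the right half-plane. Hence $|\log|F_q(i\lambda)||$ is integrable against $d\lambda/(1+\lambda^2)$. With (5.2), this gives
$$\int_{\mathbb R}\frac{\log^+|g(\lambda)|+\log^+|g(i\lambda)|}{1+\lambda^2}\,d\lambda<\infty .$$

We use two classical theorems [16].

- (Lindelöf) An entire quotient of two entire functions of exponential type is of exponential type.
- (Cartwright) Let $g\ne0$ be entire of exponential type, with $\int\log^+|g(\lambda)|(1+\lambda^2)^{-1}d\lambda<\infty$. Then its indicator $\limsup_{t\to\infty}t^{-1}\log|g(te^{i\theta})|$ equals $\sigma_+|\sin\theta|$ for $\theta\in[0,\pi]$ and $\sigma_-|\sin\theta|$ for $\theta\in[-\pi,0]$, for some constants $\sigma_\pm$.

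Suppose that $g\neq0$. Applying Cartwright's theorem to both $g(z)$ and $g(iz)$, we find $\sigma_\pm=0$. So $g$ has exponential type zero.

Since $g(0)=0$, the function $(g(z)-g'(0)z)/z^2$ is entire and of type zero. By (5.2), it belongs to $L^2(\mathbb R)$. By the Paley–Wiener theorem its Fourier transform is supported at one point, so it vanishes. Thus $g(z)=g'(0)z$. Since $\int\lambda^2(1+|\lambda|)^{-3}d\lambda=\infty$, the first bound in (5.2) forces $g'(0)=0$. ∎

For $U=W_1$ and the one-letter word, $g(z)=az$. This is the function that the linear growth in (5.1) excludes.

Now let $F^1,F^2$ be two such martingales on the factors of a product basis, with the same $c$ and with integrands $Z^1,Z^2$. Independent noises cannot move a zero of $F^1$ and a zero of $F^2$ together. The next lemma makes this precise, including for multiple zeros.

**Lemma 5.2.** *The following holds a.e. If $z_0$ is a common zero of $F^1_q$ and $F^2_q$, then $a\cdot Z^1_q/F^1_q$ has no pole at $z_0$, for any $a$.*

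*Proof.* Let $B$ be a disc with rational centre and radius. Let $O\subset\mathcal H$ be the open set of functions with no zero on $\partial B$. For $f\in O$ and $j\ge0$, the sum of the $j$-th powers of the zeros of $f$ in $B$ is
$$p_j(f)=\frac1{2\pi i}\oint_{\partial B}z^j\,\frac{f'(z)}{f(z)}\,dz .$$
These functions are smooth on $O$, with locally bounded derivatives of all orders, and $p_0$ is locally constant. For $j\ge1$, integration by parts gives the derivative in the direction $e\in\mathcal H$:
$$Dp_j(f)\,e=-\frac j{2\pi i}\oint_{\partial B}z^{j-1}\frac{e(z)}{f(z)}\,dz .$$

Put $\Theta_j(f_1,f_2)=p_0(f_2)p_j(f_1)-p_0(f_1)p_j(f_2)$. Using smooth cutoffs, cover $O\times O$ by countably many balls, on each of which $\Theta_j$ agrees with a function $\Theta$ on $\mathcal H\times\mathcal H$ that has three bounded derivatives. By Itô's formula in Hilbert space [17], the real and imaginary parts of $\Theta(F^1_q,F^2_q)$ are continuous semimartingales.

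By the occupation times formula [18, Chapter VI], the quadratic variation of a continuous semimartingale does not charge its zero set. So the integrand of $\Theta(F^1,F^2)$ against $W^1$ vanishes a.e. on $\{\Theta(F^1,F^2)=0\}$. Since $F^2$ has no component along $W^1$, we obtain
$$p_0(F^2_q)\oint_{\partial B}z^{j-1}\,\frac{a\cdot Z^1_q(z)}{F^1_q(z)}\,dz=0\quad\text{for all }a, \tag{5.3}$$
a.e. on the set where $F^1_q,F^2_q\in O$ and $\Theta_j(F^1_q,F^2_q)=0$. We discard the exceptional sets for all $B$ and $j$.

Given a common zero $z_0$, choose $B\ni z_0$ whose closure contains no other zero of either function. Then $p_j(F^i_q)=p_0(F^i_q)z_0^j$, so every $\Theta_j$ vanishes, while $p_0(F^2_q)\ge1$. By (5.3), the contour integral of $a\cdot Z^1_q/F^1_q$ against every polynomial is zero. Hence its principal part at $z_0$ is zero. ∎

*Proof of Theorem 3.1.* For a claim $U$ and real $z$, the variable $w(e^{zU})$ is $\mathcal G(U)$-measurable. Also $\mathcal G(e^U)=\mathcal G(U)$. So $\mathcal N_q(U)$ is a.e. the closed span of the integrands of $w(e^{zU})$, for $w\in\mathcal W$ and $z\in\mathbb Q$.

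Put $F^i(z)=w(e^{zU_i})$. By independence and induction on the word,
$$w(e^{z(U_1+U_2)})=F^1(z)F^2(z).$$
The integrand of this variable is $\big(F^2_q(z)Z^1_q(z),\,F^1_q(z)Z^2_q(z)\big)$. This proves $\mathcal N_q(U_1+U_2)\subset\mathcal N_q(U_1)\oplus\mathcal N_q(U_2)$.

For the converse, fix $(q,\omega)$ outside the exceptional sets of all words, and let $(a_1,a_2)$ be orthogonal to $\mathcal N_q(U_1+U_2)$. For each word,
$$\frac{a_1\cdot Z^1_q(z)}{F^1_q(z)}=-\frac{a_2\cdot Z^2_q(z)}{F^2_q(z)}$$
for rational $z$, and hence as meromorphic functions. A pole of this function would be a common zero of $F^1_q$ and $F^2_q$. By Lemma 5.2 the function is therefore entire, and by Lemma 5.1 it is zero. This holds for all words, so $a_i\perp\mathcal N_q(U_i)$ for $i=1,2$. ∎

### 5.2 The cavity equation

**Proposition 5.3.** *For every magnetization $m$, we have $d_q(Tm)=\sum_{i=1}^{k-1}d_q(m_i)$ a.e., where $d_q(m_i)$ is computed on the $i$-th untilted factor.*

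*Proof.* The variable $U_i$ is an injective function of $\hat m_i$, so $d_q(U_i)=d_q(m_i)$. We perform the tilt by $\Psi_{k-1}$ in two stages, using (2.3) and (4.4).

First tilt the $i$-th factor by $-\log\cosh U_i$, for each $i$. By Lemma 4.2, this preserves $d_q(U_i)$. The result is still a product basis, so Theorem 3.1 and induction give $d_q(h)=\sum_id_q(U_i)$ on it.

Then tilt by $\log2\cosh h$. By Lemma 4.2, this preserves $d_q(h)$. Finally, $Tm$ is an injective function of $h$. ∎

For example, $t$ cavity steps turn a magnetization of dimension one into one of dimension exactly $(k-1)^t$.

*Proof of Theorem 3.2.* Work on the product of $k$ copies, with $Tm$ built on the first $k-1$, and write $d^i=d_q(m_i)$. By (2.3) and (4.4), the measure $\mathbb P^{\Psi_k}$ is the tilt of $\mathbb P^{\Psi_{k-1}}\otimes\mathbb P$ by $\log(1+Y\hat m_kTm)$.

The cavity equation allows us to apply Lemma 4.3 to $Tm$ and $\hat m_k$. Together with Proposition 5.3, it shows that, for almost every $q\in S$, the variables $d^1+\dots+d^{k-1}$ and $d^k$ have the same law under $\mathbb P^{\Psi_k}$. Since $\Psi_k$ is symmetric in the $k$ factors, $d^k$ has the same law as $d^1$.

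Two ordered variables in $[0,\infty]$ with the same law are a.s. equal. Thus $d^1+\dots+d^{k-1}=d^1$ a.s. Since $k\ge3$, the event $\{d^1<\infty,\ d^2>0\}$ is null. It is also null under the untilted product measure, which is equivalent. Therefore
$$\mathbb P\big(d_q(m)<\infty\big)\,\mathbb P\big(d_q(m)>0\big)=0. \qquad ∎$$

## 6 The physical variational problem

We first express the edge term through multi-overlaps. We then show that minimizers solve the cavity equation, and finally decide when they exist.

### 6.1 Discrete RSB and multi-overlaps

Fix times $s_0<\dots<s_K=\bar q$. Put $\eta_K=m$, and let $\eta_i$ be the conditional law of $\eta_{i+1}$ given $\mathcal F_{s_i}$. The law of $\eta_0$ is the usual discrete-RSB order parameter. It determines $\mathbb Ew(m)$ for words with these times. By (4.3), it also determines the vertex and edge terms when $\zeta$ is carried by these times.

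By sampling $\eta_0,\dots,\eta_K$ in turn, we obtain the same order parameter from a variable
$$f(\xi_0,\dots,\xi_K), \tag{6.1}$$
where the $\xi_i$ are independent and uniform, and $\xi_i$ is revealed at time $s_i$.

Let $w$ be a word with $\ell$ letters and times in $[0,\bar q]$. For letters $a\ne b$, let $R^w_{ab}$ be the smallest time of a bracket that contains exactly one of them, or $\bar q$ if there is none. This array is ultrametric: $R_{ab}\ge\min(R_{ac},R_{cb})$.

In (6.1), a bracket at $s_i$ integrates over a fresh copy of $\xi_{i+1},\dots,\xi_K$. Therefore
$$\mathbb Ew(m)=\mathbb E\prod_{a=1}^\ell f(\xi^a_0,\dots,\xi^a_K),$$
where $\xi^a_i=\xi^b_i$ if $s_i\le R^w_{ab}$, and the variables are otherwise independent. So $\mathbb Ew(m)$ depends on $w$ only through $R^w$. We denote it by $Q^m(R^w)$; it is the *multi-overlap*.

Every ultrametric array with entries in $[0,\bar q]$ comes from a word. Indeed, let $s$ be its smallest entry, split the indices into the classes of the relation $R_{ab}>s$, and put $w=\prod_B[w_B]_s$ recursively. For fixed $\ell$, this uses finitely many shapes of words, and both $R^w$ and $\mathbb Ew(m)$ are continuous in the times. Hence $Q^m$ is continuous.

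Let $\tau_{ab}$ be the time at which $a$ and $b$ merge in the Bolthausen–Sznitman coalescent [19]. Put $R^\ell=(x^{-1}(e^{-\tau_{ab}}))_{a\ne b\le\ell}$, and write $\mathbf E$ for the expectation over the coalescent. For magnetizations $m,m'$ on independent bases, let
$$\mathsf E(m,m')=\Sigma\big(\log(1+YJmm'),x\big).$$

**Lemma 6.1.** *We have*
$$\mathsf E(m,m')=-\sum_{\ell=2,4,\dots}\frac{Y^\ell}\ell\,\mathbf E\big[Q^m(R^\ell)\,Q^{m'}(R^\ell)\big]. \tag{6.2}$$
*The support of the law of $R^\ell$ contains every ultrametric array of size $\ell$ with entries in $S$.*

*Proof.* First let $\zeta$ have finitely many atoms $s_0<\dots<s_K$. Let $(v_\alpha)_{\alpha\in\mathbb N^K}$ be the Ruelle cascade with parameters $x(s_0),\dots,x(s_{K-1})$. Define $m_\alpha$ and $m'_\alpha$ by (6.1), with independent uniform variables at the vertices of its tree. The cascade representation of the recursion (4.3) [20, Theorem 2.9] states that
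$$\mathsf E(m,m')=\mathbb E\log\Big(1+YJ\sum_\alpha v_\alpha m_\alpha m'_\alpha\Big).$$
If leaves $\alpha^1,\dots,\alpha^\ell$ are sampled from $(v_\alpha)$, the array $(s_{\alpha^a\wedge\alpha^b})$ has the law of $R^\ell$ [19]. Here $\alpha\wedge\alpha'$ is the depth of the last common ancestor. Expanding the logarithm and averaging over $J$ gives (6.2).

For general $x$, apply this to $x_j$. The left side converges by (4.2). Each $e^{-\tau_{ab}}$ is uniform, and $x_j^{-1}\to x^{-1}$ outside a countable set. So the right side converges by the continuity of the multi-overlaps and dominated convergence.

For $s\in S$ and $\varepsilon>0$, the set $\{u:|x^{-1}(u)-s|<\varepsilon\}$ is an interval of positive length. For small $\varepsilon$, the intervals belonging to the distinct entries of a given array are disjoint and ordered. In the coalescent, every collection of at least two blocks merges at a positive rate. So, with positive probability, it performs the mergers prescribed by the array at times $\tau$ with $e^{-\tau}$ in the prescribed intervals. ∎

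### 6.2 The stationary condition

*Proof of Theorem 3.3.* (i) Let $m$ be a magnetization on any basis. Realize (6.1) on a Wiener basis, for the jump times of $x_j$, using the starting point and the increments of one coordinate of $W$. This gives $m'$ with $\mathcal P(x_j,m')=\mathcal P(x_j,m)$. By (4.2), $|\mathcal P(x,m')-\mathcal P(x,m)|\le C(k,\beta)/j$. So the infima agree.

Let $m$ attain the infimum. On the product of the bases of $m$ and $Tm$, adjoin to $\mathcal F_0$ an independent event of probability $t$. Let $m^t$ equal $Tm$ on this event and $m$ otherwise. Solutions of (2.2) are local on $\mathcal F_0$, so $\mathcal P(x,m^t)$ is a polynomial in $t$.

By (2.3) and (4.4), the vertex term with $k-1$ copies of $m$ and one copy of a magnetization $m'$ equals $\Sigma(\Psi_{k-1},x)+\mathsf E(m',Tm)$. Minimality and Lemma 6.1 therefore give
$$
\begin{aligned}
0\le\frac d{dt}\mathcal P(x,m^t)\Big|_{t=0}&=k\big[\mathsf E(Tm,Tm)-2\,\mathsf E(m,Tm)+\mathsf E(m,m)\big]\\
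&=-k\sum_{\ell=2,4,\dots}\frac{Y^\ell}\ell\,\mathbf E\big[(Q^{Tm}(R^\ell)-Q^m(R^\ell))^2\big].
\end{aligned}
$$
Every term must vanish. By continuity and the statement on the support, $\mathbb Ew(Tm)=\mathbb Ew(m)=\mathbb Ew(\hat m)$ for all $w\in\mathcal W$ with an even number of letters.

For an odd number of letters, $\mathbb Ew(\hat m)=0$. Also $\mathbb Ew(Tm)=0$, because reversing all the signs $J_i$ preserves $\Psi_{k-1}$ and reverses $Tm$. So $m$ solves the cavity equation.

(ii) We have $d_q(m)\le n<\infty$, so Theorem 3.2 gives $Z^m_q=0$ a.e. on $\{q\in S\}$. The function $\rho$ is nondecreasing and absolutely continuous, with $\rho'(q)=\mathbb E\|Z^m_q\|^2$. Hence the support $\rho(S)$ of the overlap distribution has measure $\int_S\rho'\,dq=0$. A monotone function with values in a compact null set is a pure jump function. If $S=[0,\bar q]$, then $m=\mathbb E_{\bar q}m=\mathbb E_0m$. ∎

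### 6.3 Existence of the minimum

It remains to exclude replica symmetric minimizers. Their instability near the critical point was found in [21]. We use the factorized one-step trial function of [22], and find the sign of its first variation at all temperatures from Hoeffding's decomposition [23].

**Proposition 6.2.** *Let $x$ be as in Theorem 3.4, and let $(k-1)Y^2>1$. Then no $\mathcal F_0$-measurable magnetization attains the infimum of $\mathcal P(x,\cdot)$.*

*Proof.* For $\mathcal F_0$-measurable claims, $\Sigma$ is the ordinary expectation and the tilt is trivial. For the constant magnetization $\varepsilon$, expanding the logarithms gives
$$\mathcal P(x,\varepsilon)=\log2+\frac k4Y^2\big(1-(k-1)Y^2\big)\varepsilon^4+O(\varepsilon^6).$$
So $m=0$ is not a minimizer.

Suppose that an $\mathcal F_0$-measurable $m$, not a.s. zero, is a minimizer. By Theorem 3.3(i), $Tm$ and $\hat m$ have the same symmetric law $\pi$.

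*The trial function.* Fix $q_0\in(0,\bar q)$ and put $y=x(q_0)>0$. Let $m^\varepsilon$ have law $\pi$ and be a function of the Brownian increment over $[q_0,q_0+\varepsilon]$. Let $x^\varepsilon$ equal $y$ on $[q_0,q_0+\varepsilon)$ and $x$ elsewhere. By (4.3) and the symmetry of $\pi$,
$$\mathcal P(x^\varepsilon,m^\varepsilon)=G(y):=\frac1y\log\mathbb Ee^{y\Psi^{(v)}}-\frac k{2y}\log\mathbb Ee^{y\Psi^{(e)}},$$
where the $\hat m_i$ are independent with law $\pi$. As $\varepsilon\to0$, we have $\|x^\varepsilon-x\|_\infty\to0$. So (4.2) and minimality give $G(y)\ge\mathcal P(x,m)$. Since $x(0)=0$, we can take $y$ arbitrarily small, and
$$G(y)=\mathcal P(x,m)+\frac y2\Big(\operatorname{Var}\Psi^{(v)}-\frac k2\operatorname{Var}\Psi^{(e)}\Big)+O(y^2). \tag{6.3}$$
We reach a contradiction by showing that the coefficient of $y$ is negative.

*The sign.* Let $V_j$ be the total variance of the components of order $j$ in the Hoeffding decomposition of $\Psi^{(v)}$. Let $A_1,A_2$ be the same quantities for $\Psi^{(e)}$. By (2.3), $\Psi^{(v)}$ is the sum of a function of $\hat m_1,\dots,\hat m_{k-1}$ and the edge claim of the independent pair $(\hat m_k,Tm)$, whose law is $\pi\otimes\pi$.

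Computing $\operatorname{Var}\mathbb E[\Psi^{(v)}|\hat m_k]$ and $\mathbb E\operatorname{Var}(\Psi^{(v)}|\hat m_1,\dots,\hat m_{k-1})$ from this identity gives, respectively,
$$\frac{V_1}k=\frac{A_1}2,\qquad \frac1k\sum_{j\ge1}jV_j=\frac{A_1+2A_2}2 .$$
Hence
$$\operatorname{Var}\Psi^{(v)}-\frac k2\operatorname{Var}\Psi^{(e)}=-\frac12\sum_{j\ge3}(j-2)V_j .$$

*Strictness.* Let $\Lambda$ be the support of the law of $U_1$. It is compact, symmetric and has at least two points. By the cavity equation, it is an injective image of the sum of $k-1\ge2$ copies of $\Lambda$. If $\Lambda$ were finite, this sum would have at least $2|\Lambda|-1>|\Lambda|$ points. So $\Lambda$ has an accumulation point.

Suppose that $V_j=0$ for all $j\ge3$. Then $\log\cosh(U_1+\dots+U_k)$ is a.s. a sum of functions of at most two of the $U_i$. Its mixed difference in the first three variables vanishes almost surely, and by continuity for all arguments in $\Lambda$. By analyticity in each argument, it vanishes for all real arguments. This would make $\log\cosh$ a polynomial. So the coefficient of $y$ in (6.3) is negative. ∎

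*Proof of Theorem 3.4.* Let $(k-1)Y^2>1$. By Theorem 3.3, a minimizer would be $\mathcal F_0$-measurable, which Proposition 6.2 excludes.

For $(k-1)Y^2\le1$, we show that $\mathcal P(x,m)\ge\log2=\mathcal P(x,0)$ for every $m$. By (4.2), $\mathcal P(x,m)$ is continuous in $Y$, so we may assume $(k-1)Y^2<1$. The argument is a standard second moment estimate.

On the $k$-regular configuration model with $N$ vertices, put
$$\mathcal Z_N=2^{-N}\sum_{\sigma}\prod_{e=\{i,j\}}(1+YJ_e\sigma_i\sigma_j).$$
In our normalization, the bound of [6, Theorem 3] reads
$$\log2+\limsup_{N}\frac1N\mathbb E\log\mathcal Z_N\le\mathcal P(x,m).$$
It is stated for step POPs and $|m|<1$, and extends to all $(x,m)$ by (4.2).

Expanding the product gives $\mathbb E_J\mathcal Z_N=1$ and $\mathbb E_J\mathcal Z_N^2=\sum_AY^{2|A|}$, where $A$ runs over the edge sets with all degrees even. Each such set is an edge-disjoint union of cycles, so
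$$\mathbb E_J\mathcal Z_N^2\le e^{L_N},\qquad L_N=\sum_{\text{cycles }C}Y^{2|C|}.$$
There are at most $Nk(k-1)^{\ell-1}$ cycles of length $\ell$, and for fixed $\ell$ their mean number is bounded in $N$. Hence $\mathbb EL_N=o(N)$.

The Paley–Zygmund inequality gives $\mathbb P_J(\mathcal Z_N\ge1/2)\ge e^{-L_N}/4$. Changing one coupling changes $\log\mathcal Z_N$ by at most $2\beta$. The bounded differences inequality therefore gives
$$\mathbb E_J\log\mathcal Z_N\ge-C(k,\beta)\sqrt{N(1+L_N)}.$$
Thus $\mathbb E\log\mathcal Z_N\ge-o(N)$, and $\mathcal P(x,m)\ge\log2$. ∎

**Corollary 6.3.** *Let $x$ and $n$ be as in Theorem 3.4, and let $(k-1)Y^2>1$. On any nonempty $L^1$-compact family of magnetizations of the $n$-dimensional Wiener basis, the minimum of $\mathcal P(x,\cdot)$ is strictly larger than the unrestricted infimum. No minimizing sequence on that basis converges in probability.*

*Proof.* By (4.2), $\mathcal P(x,\cdot)$ is continuous in $L^1$. Apply Theorem 3.4. ∎

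## 7 Conclusion

The reduction of the SK cavity field to one Brownian motion has no counterpart at finite degree and positive temperature. The cavity fields are then bounded, and a cavity step adds the noise dimensions of its $k-1$ inputs. Away from the plateaus of the POP, the only self-consistent dimensions are zero and infinity.

One Brownian motion, as in [10, 11], is enough to approach the infimum of the full-RSB functional. No finite number is enough to attain it with an overlap function that has a continuous part. This applies in particular to magnetizations that are functions of a strong solution of a stochastic differential equation driven by finitely many Brownian motions, the kind of ansatz that leads to a Parisi equation in finitely many variables.

We have not shown that the infimum is attained on the infinite-dimensional Wiener basis. For POPs with plateaus, we have not excluded minimizers with a pure-jump overlap function.
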